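# Exact convergence rates for covariate balancing with integral probability metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) proved that weights minimizing an integral probability metric (IPM) estimate a treatment effect consistently when the IPM dominates the outcome regression through a modulus $\xi$. They asked how the rate depends on $\xi$ and on the discriminators. We show that it is governed by $\gamma(n)$, the imbalance that can remain among $n$ units even if one chooses both their treatments and their weights. For any bounded set of discriminators whose $\gamma(n)$ decays regularly and more slowly than $1/n$, the worst-case error of the unmodified estimator has exact order $n^{-1/2}+\xi(\gamma(n))$. No nonnegative weights computed without the outcomes do better. For $\beta$-Hölder regressions on $\mathbb R^d$, the sigmoid IPM ($d\ge2$) and the ReLU IPM ($d\ge4$) attain $n^{-1/2}+n^{-\beta/d}$ for all $\beta$ at once. This improves the known exponent $\beta/(d+3)$ for the ReLU IPM. For $\beta>d/2$ we also obtain asymptotic normality and an efficient variant.

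## 1. Introduction

Weighting removes confounding by making the covariates of the controls resemble those of the treated. The nonparametric covariate balancing method of Kong et al. (2023), called the N-CBIPM, measures resemblance by an IPM and minimizes it over bounded nonnegative weights. Their Theorem 4.2 shows that the resulting estimator of the average treatment effect for the treated (ATT) can be consistent although the outcome regression is not a discriminator. It gives no rate.

Their proof compares the optimized weights with the weights given by the true propensity score. The later rate analysis of Park et al. (2025) likewise bounds the minimized IPM by the sampling error of the IPM. That error is in general at least of order $n^{-1/2}$, so this route cannot bound the bias by less than $\xi(n^{-1/2})$.

The optimized weights are better than this comparison suggests, because they also cancel most of the sampling noise. We identify the balance that they actually reach, and from it the rate of the estimator. Our contributions are as follows.

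- We bound the minimized IPM in finite samples for every bounded set of discriminators (Theorem 3.2). The covariate distribution is arbitrary and the propensity score need not be smooth.
- Under a growth condition on the discriminators, we determine the worst-case bias and error of the N-CBIPM up to constants, for every modulus $\xi$. Both are minimax among nonnegative outcome-free weights (Corollary 4.3).
- We evaluate the rate for the sigmoid and ReLU IPMs (Theorem 4.6), and give conditions for normality and efficiency (Theorem 4.4).

## 2. Preliminaries

### 2.1. Notations and models

The data are $n\ge2$ independent copies of $(X,T,Y)$, with $X\in\mathcal X$, $T\in\{0,1\}$ and $Y=Y(T)$. The pair $(Y(0),Y(1))$ is independent of $T$ given $X$. Let $\pi(x)=\mathbb P(T=1\mid X=x)$, and let $m_t(x)$ and $\sigma_t^2(x)$ be the conditional mean and variance of $Y(t)$. For constants $\eta\in(0,1/2)$ and $B_m,\sigma>0$, we assume
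$$\eta\le\pi\le1-\eta,\qquad |m_t|\le B_m,\qquad \sigma_t^2\le\sigma^2 .$$
The target is $\mathrm{ATT}=\mathbb E(Y(1)-Y(0)\mid T=1)$.

Write $Qf=\int f\,dQ$. Let $P_t$ be the law of $X$ given $T=t$, and let $r=dP_1/dP_0$. Then $r\le(1-\eta)^2/\eta^2$. Let $I_t=\{i:T_i=t\}$ and $n_t=|I_t|$, and let $P_{t,n}$ be the empirical law of $(X_i)_{i\in I_t}$. We condition throughout on $n_0,n_1\ge1$. Suprema and selected minimizers are assumed measurable. Positive constants $c,C$ may change between occurrences.

Let $\mathcal W^+$ be the set of probability vectors on $I_0$. A *weighting rule* is a measurable map from $\mathcal C=(X_i,T_i)_{i\le n}$ to $\mathcal W^+$. For $w\in\mathcal W^+$, put
$$P^w_{0,n}=\sum_{i\in I_0}w_i\delta_{X_i},\qquad \widehat{\mathrm{ATT}}^w=\frac1{n_1}\sum_{i\in I_1}Y_i-\sum_{i\in I_0}w_iY_i .$$
With $\mathrm{SATT}=P_{1,n}(m_1-m_0)$,
$$\widehat{\mathrm{ATT}}^w-\mathrm{ATT}=\mathrm{err}^w_{\rm bal}+\mathrm{err}^w_{\rm obs}+(\mathrm{SATT}-\mathrm{ATT}),\tag{1}$$
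where
$$\mathrm{err}^w_{\rm bal}=P_{1,n}m_0-P^w_{0,n}m_0,\qquad \mathrm{err}^w_{\rm obs}=\sum_{i\in I_1}\frac{Y_i-m_1(X_i)}{n_1}-\sum_{i\in I_0}w_i\big(Y_i-m_0(X_i)\big).$$
For a weighting rule, the last two terms of (1) have mean zero. The bias is therefore $\mathbb E\,\mathrm{err}^w_{\rm bal}$.

A set $\mathcal M$ of discriminators defines the IPM $d_{\mathcal M}(Q,Q')=\sup_{m\in\mathcal M}|Qm-Q'm|$. We abbreviate $d_{\mathcal M}(w)=d_{\mathcal M}(P^w_{0,n},P_{1,n})$. For a fixed $B\ge\eta^{-2}$, the N-CBIPM is any weighting rule with
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal W^N(B)}d_{\mathcal M}(w),\qquad \mathcal W^N(B)=\{w\in\mathcal W^+:\max_iw_i\le B/n_0\}.$$

**Assumption 1.** Every $m\in\mathcal M$ satisfies $|m|\le1$.

Any uniformly bounded set can be rescaled to this form without changing $\widehat w$.

**Assumption 2.** The function $\xi:[0,\infty)\to[0,2B_m]$ is concave and nondecreasing. There is a set $\mathcal X_0$ with $\mathbb P(X\in\mathcal X_0)=1$ such that
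$$|Qm_0-Q'm_0|\le\xi\big(d_{\mathcal M}(Q,Q')\big)$$
for all finitely supported probability measures $Q,Q'$ on $\mathcal X_0$.

The domination assumption of Kong et al. implies Assumption 2 with a modulus no larger than theirs. Indeed, the smallest valid modulus, $t\mapsto\sup\{Qm_0-Q'm_0:d_{\mathcal M}(Q,Q')\le t\}$, is at most $2B_m$, and mixing pairs of measures shows that it is concave. We write $\mathcal P(\mathcal M,\xi)$ for the laws that satisfy the conditions of this subsection.

### 2.2. Review of convergence results

The closest work is Park et al. (2025). For the N-CBIPM with single ReLU units as discriminators and a $\beta$-Hölder $m_0$, they prove the rate $n^{-\beta/(d+3)}$ if $\beta<(d+3)/2$, and $n^{-1/2}$ if $\beta>(d+3)/2$.

For kernel discriminators, Yu and Szepesvári (2012) derive rates under misspecification. Kallus (2020) proves consistency for general norms and root-$n$ consistency for correctly specified kernels. Hirshberg et al. (2019) show that penalized kernel weights of unrestricted sign can have negligible bias. Hirshberg and Wager (2021) treat augmented estimators over general classes. In numerical integration, Hayakawa et al. (2022) show that positive weights on random points can beat the Monte Carlo rate for kernels. Our results need no Hilbert space structure, and the rates hold without a penalty or an outcome fit.

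## 3. Attainable balance for the weighted estimator

### 3.1. The balancing number

**Definition 3.1.** For an integer $k\ge2$, the *balancing number* of $\mathcal M$ is
$$\gamma(k)=\sup_{x_1,\dots,x_k\in\mathcal X}\ \min_{\substack{a\in\mathbb R^k\\ \sum_ia_i=0,\ \|a\|_1=2}}\ \sup_{m\in\mathcal M}\Big|\sum_{i=1}^ka_im(x_i)\Big|.$$
Put $\gamma(1)=2$. For real $x>0$, put $\gamma(x)=\gamma(\lceil x\rceil)$ and
$$\bar\gamma(x)=\int_0^1\gamma(xu)\log^2(e/u)\,du .$$

The positive and negative parts of $a$ are probability vectors. So the inner minimum is the best IPM available to someone who may split the $k$ units into two groups and weight both freely. Up to constants, $\gamma$ is the inverse of the fat-shattering dimension of the symmetric convex hull of $\mathcal M\cup\{1\}$; compare Mendelson and Schechtman (2004).

Both $\gamma$ and $\bar\gamma$ are nonincreasing. A change of variables and the value $\gamma(1)=2$ give
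$$\bar\gamma(x/A)\le A\bar\gamma(x)\quad(A\ge1),\qquad \bar\gamma(x)\ge2\min(1,1/x).\tag{2}$$

**Assumption 3.** There are $s\in(0,1)$ and $D<\infty$ such that $\gamma(k)\le D(l/k)^s\gamma(l)$ for all integers $1\le k\le l$.

This holds, for example, when $\gamma(k)\asymp k^{-s}(\log k)^b$ with $0\le s<1$. It implies $\bar\gamma(n)\asymp\gamma(n)\asymp\gamma(2n)$. We use it only to match upper and lower bounds.

### 3.2. The minimized IPM

In an observational study we choose neither the groups nor the weights of the treated. Under Assumption 3, the next theorem shows that this costs only a constant factor.

**Theorem 3.2.** Suppose that Assumption 1 holds and $r\le\Gamma$. For $\varepsilon\in(0,1]$, let
$$\Delta_\varepsilon=\min\{d_{\mathcal M}(w):\ w\in\mathcal W^+,\ n_0w_i\le(1+\varepsilon)r(X_i)\text{ for all }i\in I_0\},$$
with $\Delta_\varepsilon=2$ if no such $w$ exists. Then
$$\mathbb E(\Delta_\varepsilon\mid T_1,\dots,T_n)\le C_\varepsilon\,\bar\gamma\big(\min(n_1,n_0/\Gamma)\big),$$
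where $C_\varepsilon$ depends only on $\varepsilon$.

The slack $\varepsilon$ drives the result. In the dual problem it produces a negative $L_1$ term that absorbs most of the empirical process. The cap $B\ge\eta^{-2}$ already leaves such slack. Proofs are in Appendix A.

## 4. Convergence rate of the N-CBIPM

### 4.1. Upper and lower bounds

**Theorem 4.1.** Under Assumption 1, there is a constant $C$, depending only on $\eta$, such that every law in $\mathcal P(\mathcal M,\xi)$ satisfies
$$\mathbb E\,d_{\mathcal M}(\widehat w)\le C\bar\gamma(n),\qquad \mathbb E|\mathrm{err}^{\widehat w}_{\rm bal}|\le C\xi(\bar\gamma(n)),$$
$$\mathbb E\big|\widehat{\mathrm{ATT}}^{\widehat w}-\mathrm{ATT}\big|\le C\xi(\bar\gamma(n))+C\,\frac{\sigma\sqrt B+B_m}{\sqrt n}.$$

**Theorem 4.2.** Under Assumption 1, there is $c>0$, depending only on $\eta$, such that every weighting rule $w$ satisfies
$$\sup\mathbb E\,d_{\mathcal M}(w)\ge c\gamma(2n),\qquad \sup|\mathbb E\,\mathrm{err}^w_{\rm bal}|\ge c\,\xi(\gamma(2n)),$$
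$$\sup\mathbb E\big|\widehat{\mathrm{ATT}}^w-\mathrm{ATT}\big|\ge c\,\xi(\gamma(2n))+\frac{c\sigma}{\sqrt n}.$$
The suprema are over $\mathcal P(\mathcal M,\xi)$, and the rule may depend on $\mathcal M$ and $\xi$.

Together with the concavity of $\xi$, these theorems give our main result.

**Corollary 4.3.** Under Assumptions 1 and 3,
$$\sup_{\mathcal P(\mathcal M,\xi)}\mathbb E\big|\widehat{\mathrm{ATT}}^{\widehat w}-\mathrm{ATT}\big|\ \asymp\ \inf_w\sup_{\mathcal P(\mathcal M,\xi)}\mathbb E\big|\widehat{\mathrm{ATT}}^{w}-\mathrm{ATT}\big|\ \asymp\ n^{-1/2}+\xi(\gamma(n)),$$
where the infimum is over weighting rules. The same holds for the absolute bias, with rate $\xi(\gamma(n))$. The implied constants do not depend on $\xi$.

The N-CBIPM does not use $\xi$, so one weight vector is rate optimal for all moduli simultaneously.

### 4.2. Asymptotic normality and efficiency

The bound $\xi(n^{-1/2})$ is never $o(n^{-1/2})$ for a nonzero concave $\xi$. The bound in Theorem 4.1 can be, and this permits inference.

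**Theorem 4.4.** Suppose that Assumption 1 holds, and fix a law in $\mathcal P(\mathcal M,\xi)$.

(a) Suppose that $\sqrt n\,\xi(\bar\gamma(n))\to0$, that $\sigma_t^2$ is bounded away from zero, and that $\mathbb E(|Y(t)|^3\mid X)$ is bounded, for $t=0,1$. Then
$$\frac{\widehat{\mathrm{ATT}}^{\widehat w}-\mathrm{SATT}}{s_n}\Rightarrow N(0,1),\qquad s_n^2=\sum_{i\in I_1}\frac{\sigma_1^2(X_i)}{n_1^2}+\sum_{i\in I_0}\widehat w_i^2\sigma_0^2(X_i).$$

(b) Suppose that $d_{\mathcal M}(Q,Q')=0$ only if $Q=Q'$. Let $t_n\to0$ satisfy $t_n/\bar\gamma(n)\to\infty$ and $\sqrt n\,\xi(t_n)\to0$. Let $\widetilde w$ minimize $\sum_iw_i^2$ over $w\in\mathcal W^N(B)$ subject to $d_{\mathcal M}(w)\le d_{\mathcal M}(\widehat w)+t_n$. Then $\sqrt n(\widehat{\mathrm{ATT}}^{\widetilde w}-\mathrm{ATT})\Rightarrow N(0,V)$, where
$$V=\frac{\operatorname{Var}(Y-m_0(X)\mid T=1)}{\mathbb P(T=1)}+\frac{P_0(r^2\sigma_0^2)}{\mathbb P(T=0)}.$$

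Here $V$ is the efficiency bound of Hahn (1998). Choosing the least variable weights subject to balance is the idea of Zubizarreta (2015).

### 4.3. Choice of the set of discriminators

In this subsection, $\mathcal X$ is the closed unit ball of $\mathbb R^d$, with $d\ge2$ unless stated otherwise. Let $\mathcal H^\beta$ consist of the restrictions to $\mathcal X$ of a fixed ball in the Hölder space $C^\beta(\mathbb R^d)$.

**Sigmoid and ReLU IPMs.** Kim et al. (2022) and Park et al. (2025) use, respectively,
$$\mathcal M_{\rm sig}=\{(1+e^{-\rho^\top x-b})^{-1}:\rho\in\mathbb R^d,\ b\in\mathbb R\},\qquad \mathcal M_{\rm relu}=\{(\theta^\top x+b)_+:\|\theta\|=1,\ |b|\le1\}.$$
Subtracting $1$ from each ReLU unit gives Assumption 1 without changing the IPM. Set $q=0$ for $\mathcal M_{\rm sig}$ and $q=1$ for $\mathcal M_{\rm relu}$, and put
$$\alpha=\frac{d+1}2+q .$$

**Proposition 4.5.** For either set of discriminators:

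(a) $\gamma(k)\asymp k^{-\alpha/d}$.

(b) If $0<\beta<\alpha$, then $|Qm-Q'm|\le C\,d_{\mathcal M}(Q,Q')^{\beta/\alpha}$ for all $m\in\mathcal H^\beta$ and all probability measures $Q,Q'$ on $\mathcal X$. This part also holds for $d=1$.

Part (a) adapts discrepancy estimates of Matoušek (1995, 1996). Part (b) for the ReLU IPM is due to Park et al. (2025). We prove both parts for completeness. The exponent $\alpha$ cancels when they are combined in Theorem 4.1.

**Theorem 4.6.** Use $\mathcal M_{\rm sig}$ with $d\ge2$, or $\mathcal M_{\rm relu}$ with $d\ge4$. Let $\beta>0$.

(a) Uniformly over the laws with $m_0\in\mathcal H^\beta$,
$$\mathbb E\,d_{\mathcal M}(\widehat w)\le Cn^{-\alpha/d},\qquad \mathbb E\big|\widehat{\mathrm{ATT}}^{\widehat w}-\mathrm{ATT}\big|\le C\big(n^{-1/2}+n^{-\beta/d}\big).$$
If $\beta>d/2$, the conditions on $\mathcal M$, $\xi$ and $t_n$ in Theorem 4.4 hold with $t_n=n^{-\alpha/d}\log n$.

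(b) Over these laws, every weighting rule has worst-case bias at least $cn^{-\beta/d}$ and worst-case error at least $c(n^{-1/2}+n^{-\beta/d})$. This remains true if $X$ is required to have a density bounded above and below on a cube.

(c) If $P_1$ has a bounded Lebesgue density, the two bounds displayed in (a) also hold without the cap, that is, for $B=\infty$. The constant then depends on the density bound.

For the ReLU IPM, the smoothness that suffices for the parametric rate thus drops from $\beta>(d+3)/2$ to $\beta\ge d/2$. No weighting rule can lower it further.

**Remark.** Structured regressions need less smoothness. Let $m_0(x)=g(Ax)$, where $A$ has $p$ orthonormal rows and $g$ is $\beta$-Hölder with $\beta<(p+1)/2$. A sigmoid unit in $Ax$ is a sigmoid unit in $x$. Hence Proposition 4.5(b) in dimension $p$ bounds the bias under $\mathcal M_{\rm sig}$ by $Cn^{-\beta(d+1)/(d(p+1))}$. In particular, the bias is $o(n^{-1/2})$ for Lipschitz single-index models in every fixed dimension.

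**Wasserstein distance.** Among $k$ points, two are within distance $Ck^{-1/d}$. So Lipschitz discriminators have $\gamma(k)\le Ck^{-1/d}$. For $\beta\le1$, coupling and Jensen's inequality give a modulus of order $t^\beta$, and the bias is $O(n^{-\beta/d})$.

**Maximum mean discrepancy.** For a fixed Gaussian kernel, the discriminators have uniformly bounded derivatives of each order $l$. Among $k$ points, with $k$ large, some cube of side $C_lk^{-1/d}$ holds more points than the dimension of the polynomials of degree below $l$. Choose $a$ supported there and annihilating these polynomials. Taylor's theorem gives $\gamma(k)\le C_lk^{-l/d}$. Hence $\mathbb E\,d_{\mathcal M}(\widehat w)\le C(\log n)^2/n$.

## 5. Estimation of the ATE

For the average treatment effect, Kong et al. balance each group $t$ against the pooled empirical law $P_n$, with cap $B/n_t$ and $B\ge1/\eta$. The upper bound carries over to this estimator.

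Let $w$ attain $\Delta_\eta$ in Theorem 3.2, and set $w_i'=1/n+(n_1/n)w_i$ on $I_0$. Then $d_{\mathcal M}(P^{w'}_{0,n},P_n)\le d_{\mathcal M}(w)$ and
$$n_0w_i'\le\frac{n_0}n+\frac{n_1}n(1+\eta)r(X_i).$$
If $n_t/n$ is replaced by $\mathbb P(T=t)$, the right side is at most $(1+\eta)\mathbb P(T=0)/(1-\pi(X_i))\le(1-\eta^2)/\eta$. So $w'$ is feasible outside an event of exponentially small probability, which is $O(\bar\gamma(n))$ by (2). The treated group is handled symmetrically. If both $m_0$ and $m_1$ satisfy Assumption 2, the proof of Theorem 4.1 gives the mean absolute error $O(n^{-1/2}+\xi(\bar\gamma(n)))$.

## 6. Discussions

The upper bounds use only feasibility and the value of the IPM. They therefore tolerate an optimization error of order $\bar\gamma(n)$. For the sigmoid and ReLU IPMs this is smaller than $n^{-1/2}$, which argues against stopping the optimization once the imbalance reaches the level of sampling noise.

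Two limitations remain. First, the optimality is among nonnegative, outcome-free weights with an unrestricted propensity score. Higher-order estimators can exploit a smooth propensity score (Robins et al., 2008), and we claim no lower bound for them.

Second, when $\gamma(k)$ decays like $1/k$ or faster, Theorems 4.1 and 4.2 hold but need not match. This covers the Gaussian kernel and the ReLU IPM with $d\in\{2,3\}$. In the latter case, $\bar\gamma(n)\le C(\log n)^3/n$. For $\beta<\alpha$ the bias is then $O(n^{-2\beta/(d+3)})$ up to logarithms, which still doubles the known exponent.

## Appendix A. Proofs for theoretical results

### A.1. The minimized IPM

A family $H\subset\{0,1,*\}^K$ *shatters* a set of coordinates if every binary pattern on that set occurs in $H$. A binary string *completes* $h$ if it agrees with $h$ wherever $h\ne*$. The first lemma is the halving argument of Alon et al. (2021), with the count kept in terms of $K/v$.

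**Lemma A.1.** Let $1\le v\le K$, and suppose that a nonempty family $H$ shatters no set of more than $v$ coordinates. Then there is $\mathcal S\subset\{0,1\}^K$ that contains a completion of every $h\in H$ and satisfies $\log|\mathcal S|\le2v\log^2(eK/v)$.

*Proof.* For every $M\ge0$,
$$\sum_{l\le M}\binom Kl\le(K/v)^M(1+v/K)^K\le(K/v)^Me^v.\tag{A.1}$$
Let $s(H)$ count the shattered sets, so that $1\le s(H)\le(eK/v)^v$. Put $H^{i,b}=\{h\in H:h_i=b\}$. A set shattered by $H^{i,0}$ or $H^{i,1}$ omits $i$ and is shattered by $H$. If both shatter it, its union with $\{i\}$ is also shattered by $H$. Thus $s(H^{i,0})+s(H^{i,1})\le s(H)$.

Given $h\in H$, start with $G=H$ and visit $i=1,\dots,K$. Let $b$ maximize $s(G^{i,b})$, with ties resolved as $b=0$. If $h_i=1-b$, write $1-b$ and replace $G$ by $G^{i,1-b}$. Otherwise write $b$ and keep $G$.

The written string completes $h$, and it is determined by the positions of the replacements. Each replacement at least halves $s(G)$, and $h$ stays in $G$. So there are at most $M=v\log_2(eK/v)$ replacements. By (A.1), the logarithm of the number of strings is at most $M\log(K/v)+v\le M\log(eK/v)$. ∎

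The next lemma treats two samples from the same law. Its negative term plays the role of the offset in Liang et al. (2015), with an absolute value in place of a square.

**Lemma A.2.** Let $Z_1,\dots,Z_k,Z_1',\dots,Z_k'$ be i.i.d., and let $Q_0$ and $Q_1$ be the empirical laws of the two halves. For $\kappa\in(0,1]$, let $U$ be the set of probability vectors with $|kw_i-1|\le\kappa$ for all $i$. Under Assumption 1,
$$\mathbb E\min_{w\in U}d_{\mathcal M}\Big(\sum_iw_i\delta_{Z_i},\,Q_1\Big)\le C_\kappa\bar\gamma(2k).$$

*Proof.* **Step 1: duality.** Let $\mathcal G$ be the convex hull of $\mathcal M\cup(-\mathcal M)$, and let $\mathcal F=\{g-\lambda:g\in\mathcal G,\ |\lambda|\le1\}$. If $\lambda_g$ is a $Q_0$-median of $g$, then
$$\max_{w\in U}\sum_iw_ig(Z_i)=Q_0g+\kappa Q_0|g-\lambda_g|.$$
The set $U$ is compact and convex, and $\mathcal G$ is convex. By the minimax theorem, the minimum in the lemma equals
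$$\sup_{g\in\mathcal G}\{Q_1g-Q_0g-\kappa Q_0|g-\lambda_g|\}.$$
For $f=g-\lambda_g$, the expression in braces is
$$\big[Q_1f_+-(1+\kappa)Q_0f_+\big]+\big[(1-\kappa)Q_0f_--Q_1f_-\big].$$
The second bracket is at most $(1+\kappa)^{-1}[Q_0f_--(1+\kappa)Q_1f_-]$. Now $0\in\mathcal F=-\mathcal F$, and the two samples are exchangeable. So the expected minimum is at most $2\,\mathbb ER$, where
$$R=\sup_{f\in\mathcal F}\{Q_1f_+-(1+\kappa)Q_0f_+\}.$$

**Step 2: level sets.** Define $\tau\in(0,1)$ by $(1+\tau)^2=1+\kappa$. For $0<y\le2$, put
$$R(y)=\sup_{f\in\mathcal F}\{Q_1(f>(1+\tau)y)-(1+\tau)Q_0(f>y)\}.$$
Since $f\le2$,
$$Q_1f_+=(1+\tau)\int_0^2Q_1(f>(1+\tau)y)\,dy\le(1+\kappa)Q_0f_++(1+\tau)\int_0^2R(y)\,dy.$$
Hence $R\le2\int_0^2R(y)\,dy$.

**Step 3: counting at one level.** Swapping each pair $(Z_i,Z_i')$ independently with probability $1/2$ preserves the joint law. We therefore fix the $2k$ indexed points and take expectations over the swaps.

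Let each $f\in\mathcal F$ label a point $1$ if $f>(1+\tau)y$, label it $0$ if $f\le y$, and label it $*$ otherwise. Suppose that $l\ge2$ points $x_1,\dots,x_l$ are shattered. Take any $a\in\mathbb R^l$ with $\sum_ia_i=0$ and $\|a\|_1=2$. Some $f$ has label $1$ where $a_i>0$ and label $0$ at the other $x_i$, so that $\sum_ia_if(x_i)\ge\tau y$. Constants cancel in this sum, and $f$ is a constant plus an element of $\mathcal G$. Hence $\sup_{m\in\mathcal M}|\sum_ia_im(x_i)|\ge\tau y$, and so $\gamma(l)\ge\tau y$.

Shattered sets therefore have size at most
$$v=\max\{l\in\{1,\dots,2k\}:\gamma(l)\ge\tau y\}.$$
By Lemma A.1, there is a family $\mathcal S$ of subsets of the indexed points, not depending on the swaps, with $\log|\mathcal S|\le2v\log^2(2ek/v)$. For every $f$, some $S\in\mathcal S$ satisfies $\{f>(1+\tau)y\}\subset S\subset\{f>y\}$. Consequently,
$$R(y)\le\max_{S\in\mathcal S}\{Q_1(S)-(1+\tau)Q_0(S)\}.$$

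**Step 4: integration.** For fixed $S$, the variable $k\{Q_1(S)-(1+\tau)Q_0(S)\}$ is a sum of $k$ independent terms $\zeta_i$. Each is a nonpositive constant or is uniform on $\{1,-1-\tau\}$. In the second case, with $\lambda=\tau/4$,
$$\mathbb Ee^{\lambda\zeta_i}=e^{-\lambda\tau/2}\cosh\big(\lambda(1+\tau/2)\big)\le e^{-\lambda\tau/2+2\lambda^2}=1.$$
Jensen's inequality gives $\mathbb ER(y)\le4\log|\mathcal S|/(\tau k)$. Since $\log^2(e/u)$ decreases on $(0,1]$,
$$\mathbb ER(y)\le\frac{32}\tau\int_0^{v/(2k)}\log^2(e/u)\,du=\frac{32}\tau\int_0^1\mathbf 1\{\gamma(2ku)\ge\tau y\}\log^2(e/u)\,du.$$
Integrating over $y$ yields $\mathbb ER\le64\tau^{-2}\bar\gamma(2k)$. ∎

**Proof for Theorem 3.2.** Condition on the treatment indicators. Put $N=\min(n_1,n_0/\Gamma)$ and $k=\lceil N/2\rceil$, and define $\kappa$ by $(1+\kappa)^3=1+\varepsilon$. By (2), we may assume $N\ge1$.

Retain each control $i$ independently with probability $r(X_i)/\Gamma$, and call the retained set $J$. Then $|J|$ is binomial with parameters $n_0$ and $1/\Gamma$. Given $J$, the covariates indexed by $J\cup I_1$ are i.i.d. with law $P_1$. Let
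$$E=\Big\{|J|\ge\frac{n_0}{(1+\kappa)\Gamma}\Big\}.$$
Chebyshev's inequality gives $\mathbb P(E^c)\le C_\varepsilon/N$.

On $E$, both $J$ and $I_1$ have at least $k$ elements. Draw uniformly random $k$-subsets $J'\subset J$ and $I'\subset I_1$. Let $w'$ be the minimizer in Lemma A.2 for these two subsamples, extended by zero to $I_0$, and let $d'$ be its IPM value. Then $\mathbb E(d'\mathbf 1_E)\le C_\varepsilon\bar\gamma(N)$.

We now average out the auxiliary randomness. Let $p=\mathbb P(E\mid\mathcal C)$. On the event $\{p\ge1/(1+\kappa)\}$, define
$$\bar w=p^{-1}\,\mathbb E(w'\mathbf 1_E\mid\mathcal C)\in\mathcal W^+ .$$
On $E$ we have
$$\mathbb E(w_i'\mid\mathcal C,J)\le\frac{(1+\kappa)\mathbf 1\{i\in J\}}{|J|}\le\frac{(1+\kappa)^2\Gamma}{n_0}\mathbf 1\{i\in J\}.$$
Hence $n_0\bar w_i\le(1+\kappa)^3r(X_i)$, and $\bar w$ is feasible. The empirical law on $I'$ averages to $P_{1,n}$, so convexity of the IPM gives
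$$d_{\mathcal M}(\bar w)\le(1+\kappa)\,\mathbb E(d'\mathbf 1_E\mid\mathcal C).$$
Finally, Markov's inequality for $1-p$ gives $\mathbb P(p<1/(1+\kappa))\le C_\varepsilon/N$. On that event $\Delta_\varepsilon\le2$, and $1/N\le\bar\gamma(N)$ by (2). ∎

**Proof for Theorem 4.1.** Take $\Gamma=(1-\eta)^2/\eta^2$. Then $(1+\eta)\Gamma\le B$, so $d_{\mathcal M}(\widehat w)\le\Delta_\eta$.

A binomial variable $S$ with parameters $n$ and $p\ge\eta$ satisfies
$$\mathbb E\big(\mathbf 1\{S\ge1\}/S\big)\le2\,\mathbb E\big(1/(S+1)\big)\le2/(n\eta).$$
Both groups are nonempty with probability at least $\eta$. Hence $\mathbb E(n/n_t)\le C$. Theorem 3.2 and (2) give
$$\mathbb E\,d_{\mathcal M}(\widehat w)\le C\bar\gamma(n)\,\mathbb E(n/n_1+\Gamma n/n_0)\le C\bar\gamma(n).$$
By Assumption 2 and Jensen's inequality, $\mathbb E|\mathrm{err}^{\widehat w}_{\rm bal}|\le\xi(C\bar\gamma(n))\le C\xi(\bar\gamma(n))$, taking $C\ge1$. Moreover,
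$$\mathbb E\big((\mathrm{err}^{\widehat w}_{\rm obs})^2\mid\mathcal C\big)\le\sigma^2\Big(\frac1{n_1}+\|\widehat w\|_2^2\Big),\qquad \|\widehat w\|_2^2\le\frac B{n_0},\tag{A.2}$$
and $\mathbb E(\mathrm{SATT}-\mathrm{ATT})^2\le4B_m^2\,\mathbb E(1/n_1)$. Substitute these bounds in (1). ∎

### A.2. The lower bound

Weight can be placed only where a control was observed. Such places tend to be ones where controls are overrepresented, and nonnegative weights cannot undo this.

**Lemma A.3.** Let $K\ge2n$, and let $E_1,\dots,E_K\subset\mathcal X$ be disjoint. For each $j$, let $\mu_j$ be a probability measure on $E_j$, and let $\phi_j\ge0$ be a bounded function that vanishes off $E_j$ and has $\mu_j\phi_j=1$. Put $\epsilon=\min(1,1/\eta-2)$. For $b\in\{0,1\}^K$, consider the law of $(X,T)$ with
$$\mathbb P(T=1)=\tfrac12,\qquad P_1=\frac1K\sum_j\mu_j,\qquad P_0=\frac{\sum_j(1+\epsilon b_j)\mu_j}{\sum_j(1+\epsilon b_j)}.$$
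These laws satisfy $\eta\le\pi\le1-\eta$. There is $c_0\in(0,1/2)$, depending only on $\eta$, such that for every weighting rule some $b$ satisfies
$$\mathbb E\big(P^w_{0,n}f_b-P_{1,n}f_b\big)\ge c_0,\qquad f_b=\sum_j\big(b_j-\tfrac12-c_0\big)\phi_j .$$

*Proof.* The density ratio lies in $[1/(1+\epsilon),1+\epsilon]$, which gives the overlap condition.

Draw $b$ uniformly at random. Let $N_j$ be the number of controls in $E_j$, and let $S=K+\epsilon\sum_{l\ne j}b_l$. Given $\mathcal C$ and $(b_l)_{l\ne j}$, the odds of $b_j=1$ are
$$(1+\epsilon)^{N_j}\Big(\frac S{S+\epsilon}\Big)^{n_0}.$$
Since $S\ge2n$, these odds are at least $(1+\epsilon)e^{-\epsilon/2}>1$ whenever $N_j\ge1$. So there is $c_0\in(0,1/2)$ with $\mathbb P(b_j=1\mid\mathcal C)\ge1/2+c_0$ for every such $j$.

The weights are nonnegative functions of $\mathcal C$. Hence the joint expectation of $P^w_{0,n}f_b$ is nonnegative. The joint expectation of $P_{1,n}f_b$ is $-c_0$. Some value of $b$ therefore has the stated property. ∎

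**Proof for Theorem 4.2.** The first two bounds are trivial if $\gamma(2n)=0$. Otherwise choose $x_1,\dots,x_{2n}$ for which the inner minimum in Definition 3.1 is some $\gamma'\ge\gamma(2n)/2$. These points are distinct. Apply Lemma A.3 with $E_j=\{x_j\}$ and $\phi_j=\mathbf 1_{E_j}$. Set
$$m_0=\xi(\gamma')(f_b+c_0),\qquad Y(0)=m_0(X),\qquad Y(1)=0 .$$
Then $|m_0|\le B_m$.

Let $Q,Q'$ be supported on the points, and let $t=\|Q-Q'\|_1/2\le1$. We have $d_{\mathcal M}(Q,Q')\ge t\gamma'$ and $|Qf_b-Q'f_b|\le t$. By concavity,
$$|Qm_0-Q'm_0|\le t\,\xi(\gamma')\le\xi(t\gamma')\le\xi(d_{\mathcal M}(Q,Q')).$$
So the law belongs to $\mathcal P(\mathcal M,\xi)$. Lemma A.3 now gives $\mathbb E\,d_{\mathcal M}(w)\ge c_0\gamma'$ and
$$|\mathbb E\,\mathrm{err}^w_{\rm bal}|\ge c_0\,\xi(\gamma')\ge c_0\,\xi(\gamma(2n))/2.$$
The mean absolute error is at least the absolute bias.

For the remaining term, take $Y(0)=0$ and let $Y(1)\sim N(0,\sigma^2)$ be independent of $(X,T)$. The mean absolute error is then $\sigma\sqrt{2/\pi}\,\mathbb En_1^{-1/2}\ge c\sigma/\sqrt n$. ∎

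### A.3. Limit laws

**Proof for Theorem 4.4.** (a) Given $\mathcal C$, the observation error is a sum of independent centered terms. Its variance is $s_n^2\ge c/n$, and the third absolute moments sum to at most $C(n_1^{-2}+B^2n_0^{-2})$. By the Berry–Esseen theorem, $\mathrm{err}^{\widehat w}_{\rm obs}/s_n\Rightarrow N(0,1)$. By Theorem 4.1, $\mathrm{err}^{\widehat w}_{\rm bal}/s_n\to0$ in probability.

(b) Theorem 4.1 gives $d_{\mathcal M}(\widetilde w)\le2t_n$ with probability tending to one. Hence $\mathrm{err}^{\widetilde w}_{\rm bal}=o_P(n^{-1/2})$.

The linear span of $\mathcal M\cup\{1\}$ is dense in $L_1(P_0)$. Otherwise, by the Hahn–Banach theorem, some nonzero $h$ with $|h|\le1$ would annihilate it. Then $P_0$ and $(1+h)P_0$ would be distinct probability measures at IPM distance zero.

For $g$ in this span,
$$|P^{\widetilde w}_{0,n}r-P_{1,n}r|\le C_g\,d_{\mathcal M}(\widetilde w)+BP_{0,n}|r-g|+P_{1,n}|r-g|.$$
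Let $n\to\infty$, and then let $g\to r$ in $L_1(P_0)$. This shows that $\sum_i\widetilde w_ir(X_i)\to P_1r=P_0r^2$ in probability.

Fix $\varepsilon\le\eta$. By Theorem 3.2, $\Delta_\varepsilon\le t_n<2$ with probability tending to one. On that event, the weights attaining $\Delta_\varepsilon$ are feasible in the definition of $\widetilde w$. So $n_0\|\widetilde w\|_2^2\le(1+\varepsilon)^2P_{0,n}r^2$. Since $\varepsilon$ is arbitrary,
$$\frac1{n_0}\sum_{i\in I_0}\big(n_0\widetilde w_i-r(X_i)\big)^2=n_0\|\widetilde w\|_2^2-2\sum_i\widetilde w_ir(X_i)+P_{0,n}r^2\to0$$
in probability.

By Chebyshev's inequality given $\mathcal C$, replacing $\widetilde w_i$ by $r(X_i)/n_0$ changes the observation error by $o_P(n^{-1/2})$. Thus (1) equals
$$\frac1{n_1}\sum_{i\in I_1}\big(Y_i-m_0(X_i)-\mathrm{ATT}\big)-\frac1{n_0}\sum_{i\in I_0}r(X_i)\big(Y_i-m_0(X_i)\big)+o_P(n^{-1/2}).$$
Given the treatment indicators, these are independent averages of centered i.i.d. variables. The central limit theorem finishes the proof. ∎

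### A.4. The sigmoid and ReLU IPMs

We use two published results.

- **Packing lemma** (Haussler, 1995; see Matoušek, 1999, Chapter 5, for the version with shatter functions). Let $d\ge2$, let $0<u\le1$, and let $\mu$ be a probability measure on $\mathbb R^d$. A family of halfspaces whose pairwise symmetric differences have $\mu$-measure above $u$ has at most $C_du^{-d}$ members. The statement for finite point sets extends to any $\mu$ by sampling.
- **Šidák's inequality** (Šidák, 1967). The standard Gaussian measure of a countable intersection of symmetric slabs is at least the product of their measures.

We write $(u)_+^0=\mathbf 1\{u>0\}$.

**Proof for Proposition 4.5(b).** Put $\nu=Q-Q'$ and $\delta=d_{\mathcal M}(Q,Q')$. For a unit vector $\theta$, let
$$F_\theta(t)=\int(\theta^\top x-t)_+^q\,d\nu(x).$$
Then $|F_\theta|\le\delta$ on $\mathbb R$. For $q=0$, this holds because indicators of open halfspaces are pointwise limits of sigmoid units. For $q=1$, it holds on $[-1,1]$ by definition, and $F_\theta$ is constant on each side of this interval.

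Fix a smooth compactly supported $\chi$ that equals $1$ on $[-1,1]$. For a Schwartz function $\varphi$, Taylor's formula gives
$$\Big|\int\varphi(\theta^\top x)\,d\nu\Big|=\Big|\int(\chi\varphi)^{(q+1)}F_\theta\,dt\Big|\le C\delta\|\varphi\|_{H^{q+1}(\mathbb R)},$$
where $H^s$ denotes the $L_2$ Sobolev space. By duality, the Fourier transform $\widehat\nu$ satisfies
$$\int_{\mathbb R}|\widehat\nu(\omega\theta)|^2(1+\omega^2)^{-q-1}\,d\omega\le C\delta^2 .$$
Since $\alpha=q+1+(d-1)/2$, integration in polar coordinates yields
$$\int_{\mathbb R^d}|\widehat\nu(z)|^2(1+\|z\|^2)^{-\alpha}\,dz\le C\delta^2.\tag{A.3}$$
In particular, $\delta=0$ implies $Q=Q'$.

After multiplication by a smooth cutoff, $m\in\mathcal H^\beta$ has a fixed compact support. Its Littlewood–Paley decomposition $m=\sum_{i\ge0}g_i$ then satisfies $\|g_i\|_\infty\le C2^{-i\beta}$ and $\|g_i\|_{H^\alpha}\le C2^{i(\alpha-\beta)}$. By (A.3),
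$$|\nu m|\le C\sum_{i\ge0}2^{-i\beta}\min(1,2^{i\alpha}\delta)\le C\delta^{\beta/\alpha}.\qquad∎$$

**Proof for Proposition 4.5(a).** For the lower bound, take $k$ points at mutual distance at least $ck^{-1/d}$. For any admissible $a$, a sum of disjoint bumps gives $m\in\mathcal H^1$ with $m(x_i)=c'k^{-1/d}\operatorname{sign}(a_i)$. Apply part (b) with $\beta=1$ to the positive and negative parts of $a$. This gives $\gamma(k)\ge ck^{-\alpha/d}$.

For the upper bound, we combine Matoušek's chaining with the Gaussian volume argument of Gluskin (1989). Fix $x_1,\dots,x_k\in\mathcal X$; we may assume that $k$ is large. Let $\mu$ be the equal mixture of their empirical law and the uniform law on the ball of radius $3$.

For $\ell(x)=\theta^\top x+b$ with $\|\theta\|=1$, let $H_\ell=\{\ell>0\}$. Nonconstant sigmoid units are mixtures of indicators of such halfspaces. It is therefore enough to treat the functions $\ell_+^q$, with $|b|\le1$ when $q=1$.

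**Step 1: a geometric bound.** If $|b|\le1$, $H$ is an open halfspace and $x\in\mathcal X\cap(H_\ell\triangle H)$, then
$$|\ell(x)|\le C\mu(H_\ell\triangle H).\tag{A.4}$$
To see this, suppose that $x\in H_\ell\setminus H$, so that $0<\ell(x)\le2$. The set $H$ covers at most half of the ball of radius $2$ around $x$. The set $H_\ell$ covers half of that ball and a further slab of volume at least $c\ell(x)$. The ball lies inside the ball of radius $3$, which gives (A.4). The other case follows by taking complements.

**Step 2: chaining.** For $i\ge0$, let $\mathcal N_i$ be a maximal family of open halfspaces with pairwise $\mu$-distances above $2^{-i}$. The packing lemma gives $|\mathcal N_i|\le C2^{id}$. For $i\ge1$, give each $H\in\mathcal N_i$ a parent $H^-\in\mathcal N_{i-1}$ within distance $2^{1-i}$. For $H\in\mathcal N_0$, put $H^-=\emptyset$.

Let $V_H\subset\mathbb R^k$ consist of the vectors of values of $p\cdot(\mathbf 1_H-\mathbf 1_{H^-})$ at the $k$ points, with $p$ affine. Its dimension is at most $d+1$.

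Fix $L$ with $2^{-L}<1/(2k)$. Given $\ell$, choose $H_L\in\mathcal N_L$ within distance $2^{-L}$ of $H_\ell$, and let $H_{L-1},\dots,H_0$ be its ancestors. Then $\mu(H_\ell\triangle H_i)\le2^{1-i}$, and $H_L$ agrees with $H_\ell$ at all $k$ points. At these points,
$$\ell_+^q=\sum_{i=0}^L\ell^q\big(\mathbf 1_{H_i}-\mathbf 1_{H_i^-}\big).$$
The $i$th term lies in $V_{H_i}$ and has at most $4k2^{-i}$ nonzero entries.

Each entry is at most $C2^{-iq}$ in absolute value. This is clear if $q=0$ or $i=0$. Otherwise it follows from (A.4), since a point of $H_i\triangle H_{i-1}$ lies in $H_\ell\triangle H_i$ or in $H_\ell\triangle H_{i-1}$. The Euclidean norm of the $i$th term is therefore at most $C\sqrt k\,2^{-i(q+1/2)}$.

**Step 3: choice of $a$.** Put $u_i=2^ik^{-1/d}$ and $\lambda_i=\min(u_i^2,u_i^{1/4})$. Fix an orthonormal basis of each $V_H$. Let $\mathcal K$ be the set of $a\in\mathbb R^k$ such that $|\sum_ja_j|\le k^{-2}$ and $|\langle a,e\rangle|\le\lambda_i$ for every $i$, every $H\in\mathcal N_i$ and every basis vector $e$ of $V_H$.

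Level $i$ contributes at most $Cku_i^d$ slabs. With $G\sim N(0,1)$, Šidák's inequality shows that the standard Gaussian measure of $\mathcal K$ is at least
$$ck^{-5/2}\exp\Big(-Ck\sum_iu_i^d\log\frac1{\mathbb P(|G|\le\lambda_i)}\Big)\ge e^{-C'k}.$$
The sum is bounded uniformly in $k$. Indeed, the $u_i$ form a geometric sequence, and the summand is $O(u^d\log(e/u))$ for $u\le1$ and $O(u^de^{-\sqrt u/2})$ for $u\ge1$.

The set $\{\|a\|_1\le c_1k\}$ has Gaussian measure at most its volume $(2c_1k)^k/k!\le(2ec_1)^k$. For a small enough constant $c_1$, some $a\in\mathcal K$ therefore has $\|a\|_1>c_1k$. By Step 2, for every $\ell$,
$$\Big|\sum_ja_j\ell(x_j)_+^q\Big|\le C\sqrt k\sum_i\lambda_i2^{-i(q+1/2)}=Ck^{1-\alpha/d}\sum_i\lambda_iu_i^{-q-1/2}\le Ck^{1-\alpha/d}.$$
The last sum is bounded because $1/4<q+1/2<2$.

Finally, subtract $\sum_ja_j$ from $a_1$. This makes the coordinates sum to zero. It changes $\|a\|_1$ and the left side of the last display by at most $2k^{-2}$. Rescaling to $\|a\|_1=2$ gives $\gamma(k)\le Ck^{-\alpha/d}$. ∎

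**Proof for Theorem 4.6.** (a) In the stated dimensions $\alpha/d<1$, so Proposition 4.5(a) gives $\bar\gamma(n)\asymp n^{-\alpha/d}$. For $\beta<\alpha$, Assumption 2 holds with $\xi(t)=\min(Ct^{\beta/\alpha},2B_m)$. Then $\xi(\bar\gamma(n))\le Cn^{-\beta/d}$ and $\xi(t_n)\le Cn^{-\beta/d}\log n$. For $\beta\ge\alpha$, use any smaller exponent in $(d/2,\alpha)$. Theorem 4.1 gives the two bounds, and (A.3) gives the separation condition of Theorem 4.4(b).

(b) Divide a fixed cube inside $\mathcal X$ into $K=\lceil(2n)^{1/d}\rceil^d$ congruent cubes $E_j$. Let $\mu_j$ be uniform on $E_j$, and let $\phi_j$ be a rescaled copy of a fixed smooth nonnegative bump, with $\mu_j\phi_j=1$. For small $c$, every function $m_0=cK^{-\beta/d}f_b$ lies in $\mathcal H^\beta$ and is bounded by $B_m$. Lemma A.3 gives the bias bound, and its laws have densities bounded above and below on the cube. The term $n^{-1/2}$ is obtained as in Theorem 4.2.

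(c) Removing the cap can only decrease the minimized IPM. By the first inequality in (A.2), it remains to prove $\mathbb E\|\widehat w\|_2\le Cn^{-1/2}$. Put $h=n^{-1/d}$, and define a norm on signed measures by
$$\|\nu\|_h^2=\iint e^{-\|x-x'\|^2/h^2}\,d\nu(x)\,d\nu(x')=c_dh^d\int e^{-h^2\|z\|^2/4}|\widehat\nu(z)|^2\,dz .$$
Since $e^{-h^2\|z\|^2/4}(1+\|z\|^2)^\alpha\le Ch^{-2\alpha}$, inequality (A.3) gives $\|Q-Q'\|_h\le Ch^{d/2-\alpha}d_{\mathcal M}(Q,Q')$. The weights are nonnegative, so
$$\|\widehat w\|_2\le\|P^{\widehat w}_{0,n}\|_h\le\|P_{1,n}\|_h+Cn^{\alpha/d-1/2}\,d_{\mathcal M}(\widehat w).$$
The density bound gives $\mathbb E\|P_{1,n}\|_h^2\le\mathbb E(1/n_1)+Ch^d\le C/n$. Together with $\mathbb E\,d_{\mathcal M}(\widehat w)\le Cn^{-\alpha/d}$, this proves the claim. ∎
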